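# Planning Beyond Independent Draws: Probabilistic Fairness within an Additive Constant in the Restless Bandit Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restless bandits model the allocation of a scarce intervention among patients whose condition changes over time. The ProbFair policy of Herlihy, Prins, Srinivasan and Dickerson gives every arm a minimum pull probability at every step without observing states. Its reward guarantee is relative to policies that draw each step independently from one distribution, a restriction that can cost $\Omega(N)$ reward per step with $N$ arms. We introduce FareyFair, a polynomial-time policy that satisfies the same budget and fairness constraints exactly. Its total long-run reward is within an **absolute additive constant** of that of the best fair state-agnostic policy of any kind. The constant does not depend on the number of arms, the budget, the fairness bounds or the transition matrices. We also solve ProbFair's own optimization problem exactly in $O(N\log N)$ operations, improving on a $(1-\epsilon)$-approximation in time $O(kN/\epsilon^3)$ for budget $k$.

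## 1 Introduction

An adherence program can contact only a few of its patients each day. In the restless multi-armed bandit model, each patient is an arm whose state follows a Markov chain, and a contact, or *pull*, improves the next transition. A planner who only maximizes total adherence may never contact some patients.

Herlihy et al. [1] therefore require every arm's pull probability to lie in an interval $[\ell,u]$ at every step. Their policy, ProbFair, computes a probability $p_i$ for each arm and draws a fresh set of $k$ arms each day. They optimize within this class, and name non-stationary policies as a direction for future work.

The restriction matters because reward depends on the spacing of pulls as well as their frequency. Different arms prefer different spacings, and these conflict under a hard budget. We show that all such conflicts can be resolved at a bounded total cost, without changing any arm's pull probability.

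The contributions are as follows.

**(i)** A fair policy whose total reward per step is within an absolute constant of the best fair state-agnostic policy (Theorem 4.1). This is a gap of $O(1/N)$ per arm for fully heterogeneous arms, with no mixing-time, non-degeneracy or stability assumption.

**(ii)** An exact $O(N\log N)$ algorithm for the problem that ProbFair approximates (Theorem 4.2). Together with (i), it gives a policy that is also at least as good as ProbFair on every instance (Corollary 4.3).

## 2 Restless Multi-Armed Bandit Model

**States, actions, and observability:** Arm $i\in[N]$ has state $s^i_t\in\{0,1\}$ and receives action $a^i_t\in\{0,1\}$ at step $t$. A *state-agnostic policy* is any random sequence of action vectors generated without observing the arms. It may depend on time and on its own past in any way.

**Transition matrices:** Each arm has known, strictly positive transition probabilities $P^a_{s,s'}$. As in [1], they satisfy $P^a_{0,1}<P^a_{1,1}$ and $P^0_{s,1}<P^1_{s,1}$. Omitting the arm index, put

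$$\alpha=P^1_{0,1}+P^1_{1,0},\qquad \beta=P^0_{0,1}+P^0_{1,0},\qquad x=\frac{P^0_{0,1}}{\beta},\qquad w=\frac{P^1_{0,1}}{\alpha}-x,$$

and $\rho=1-\alpha$, $\sigma=1-\beta$. All six numbers lie in $(0,1)$. Given the actions, the probability of state 1 at step $t$ is $x+wy_t$, where

$$y_{t+1}=\sigma y_t\ \text{ if }a_t=0,\qquad y_{t+1}=\alpha+\rho y_t\ \text{ if }a_t=1. \tag{1}$$

We call an arm *concave* if $\alpha>\beta$ and *convex* otherwise.

**Objective and constraints:** Fix an integer $k$ and bounds $0<\ell\le k/N\le u\le1$. A policy is *feasible* if it pulls at most $k$ arms at each step and $\Pr[a^i_t=1]\in[\ell,u]$ for all $i,t$. The latter is probabilistic fairness as formalized in [1, Appendix A]. The value of a policy is

$$V(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_{i=1}^N s^i_t .$$

The limit exists for the policies we construct. Let $\mathrm{OPT}$ be the supremum of $V$ over feasible state-agnostic policies, and let $\mathcal P=\{p\in[\ell,u]^N:\sum_ip_i=k\}$. Inputs are rational. Every constant hidden by $O(\cdot)$ is absolute.

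## 3 Context, Motivation & Related Work

### 3.1 Background: ProbFair

An arm pulled independently with probability $p$ at each step has long-run reward

$$f(p)=x+w\,\frac{\alpha p}{\alpha p+\beta(1-p)}.$$

ProbFair targets $V_{\rm PF}=\max_{p\in\mathcal P}\sum_if_i(p_i)$. It uses a grid search to divide the budget between concave and convex arms, and it samples each step by dependent rounding [2]. Its stated guarantee is $(1-\epsilon)V_{\rm PF}$ in time $O(kN/\epsilon^3)$.

### 3.2 Motivation: The Spacing of Pulls

**Cost of independence:** Concave arms do best with evenly spaced pulls, and convex arms do best with long runs. Section 5 shows that $\mathrm{OPT}-V_{\rm PF}$ can be linear in $N$ and that $\mathrm{OPT}/V_{\rm PF}$ is unbounded.

**What fairness promises:** Our policy gives arm $i$ probability exactly $p_i$ at each step and, almost surely, a long-run share $p_i$ of the steps. Independent draws also guarantee that probability *conditional on the past*, which our policy does not. Theorem 4.2 serves planners who want to keep independent draws.

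### 3.3 Additional Related Work

Other work on fair restless bandits studies state-aware policies under time-window constraints [3], long-run activation constraints [4], or discounted penalty constraints [5]. The optimality guarantees in [4, 5] are limits in which every arm is replicated. Without fairness, a total gap of $O(\sqrt N)$ is known for heterogeneous arms under mixing assumptions [6]. A total gap of $O(1)$ is known for identical arms under non-degeneracy and local stability, with an instance-dependent constant [7]. These results use observed states and a state-aware benchmark, so they are not directly comparable with ours.

The optimality of evenly spaced sequences for a single system goes back to Hajek [8]; see also [9, 10]. Lemma 4.4 is an instance of this principle.

In the limit $\alpha=1$, a pull erases the arm's history, and our model becomes a recharging bandit. Kleinberg and Immorlica [11] give an approximation scheme for concave recharging bandits with $k=1$, and ratios $1-O(k^{-1/2})$ for general $k$ appear in [12, 13]. Here $\alpha<1$, so every earlier pull matters, and a concave arm's value has a corner at every rational rate. Moreover, conflicting pulls cannot be discarded, because pull probabilities are prescribed.

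We borrow pairwise rounding from [2], interleaved arithmetic progressions with random phases from [11], and the wrap-around rule from [14]. The new steps are rounding along Farey sequences and an analysis that is uniform over transition matrices. In Theorem 4.2, the treatment of concave arms is standard water-filling, which Azar et al. [15] used for a similar objective in web crawling.

## 4 Methodological Approach

Appendix A contains complete proofs of all statements in this section.

**Theorem 4.1.** *There is an absolute constant $C$ such that, on every instance, FareyFair has the following properties.*

1. *It is state-agnostic and pulls exactly $k$ arms at every step.*
2. *For some $p\in\mathcal P$, it satisfies $\Pr[a^i_t=1]=p_i$ for all $i,t$. Almost surely, arm $i$ has long-run pull frequency $p_i$.*
3. *Its value is at least $\mathrm{OPT}-C$.*
4. *It computes step $t$ in expected time polynomial in the input length and $\log t$.*

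**Theorem 4.2.** *A vector attaining $V_{\rm PF}$ can be computed with $O(N\log N)$ arithmetic operations, comparisons and square roots.*

**Corollary 4.3.** *One can efficiently select a feasible policy of value at least $\max\{V_{\rm PF},\mathrm{OPT}-C\}$.*

### 4.1 Computing the $p_i$'s: A Concave Upper Bound

For integers $0\le m\le n$, define

$$\psi_n(m)=\alpha\beta\sum_{j=0}^{m-1}\rho^j\sigma^{n-1-j},$$

and extend $\psi_n$ linearly between integers. Put

$$\varphi(p)=\begin{cases}\sum_{n\ge1}\psi_n(np)&\text{for a concave arm,}\\ p&\text{for a convex arm,}\end{cases}\qquad F(p)=x+w\varphi(p).$$

Let $\mathrm{UB}=\max_{p\in\mathcal P}\sum_iF_i(p_i)$.

A *schedule* is a random two-sided action sequence whose law is invariant under time shifts. An arm's *rate* is its pull probability. An *$(m,q)$ round robin* is the schedule that pulls $q$ arms in cyclic order, $m$ per step, from a uniformly random start.

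**Lemma 4.4.** *Let $A_n(t)=a_{t-1}+\dots+a_{t-n}$.*

*(a) The bounded two-sided solution of (1) is $y_t=\sum_{n\ge1}\psi_n(A_n(t))\in[0,1]$.*

*(b) The function $\varphi$ is continuous, increasing and concave. In any schedule, an arm of rate $p$ has $\mathbb Ey_0\le\varphi(p)$, with equality for a concave arm in a round robin.*

*(c) $\mathrm{OPT}\le\mathrm{UB}$.*

*Proof sketch.* Substitute the series into (1), then apply Jensen's inequality for each window length $n$.

**Lemma 4.5.** *A rational $p\in\mathcal P$ with $\sum_iF_i(p_i)\ge\mathrm{UB}-O(1)$ can be found in polynomial time.*

### 4.2 Sampling Approach

The *loss* of an arm of rate $p$ in a schedule is $\varphi(p)-\mathbb Ey_0\ge0$. Our main technical result is a rounding theorem.

**Theorem 4.6.** *For every rational $p\in(0,1]^N$ with integer sum $k$, Algorithm 3 produces a schedule with rates $p$, exactly $k$ pulls per step, and total loss $O(1)$.*

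**Overview:** We perturb the rates of frequently pulled concave arms until most fit into round robins, which lose nothing. The leftovers share a queue with the rarely pulled arms. Convex arms are pulled always or never. Restarting from time to time makes realized frequencies converge to the rates.

*Pairwise rounding* in an interval $J$ repeats the following step while two rates lie in the interior of $J$. Add $\eta$ to one and subtract $\eta$ from the other, where $\eta$ has mean zero and takes one of the two extreme values that keep both in $J$. This preserves the sum and every expectation, and it leaves at most one interior rate.

**Algorithm 1: RoundCell$(L,\Lambda)$.** The input is a set of concave arms with rates in the *cell* $[\frac1{L+1},\frac1L]$, for an integer $L\geq 1$, and a threshold $1\le\Lambda\le N$. An arm is *free* until placed in a round robin. Only free arms are rounded.

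1. Let $\Gamma$ be the set of reduced fractions in the cell with numerator at most $N$. Round pairwise in each gap between consecutive points of $\Gamma$.
2. Process the fractions $m/q\in\Gamma$ with $m>\Lambda$ in decreasing order of $m$. Form as many $(m,q)$ round robins as possible from the free arms of rate $m/q$. Then delete $m/q$ from $\Gamma$ and round pairwise in the merged gap.
3. Form as many round robins as possible at each remaining point of $\Gamma$.

**Lemma 4.7.** *Suppose RoundCell receives $n_L$ arms with rates $p_i$. The new rates $r_i$ stay in the cell, have the same sum, and satisfy $\mathbb Er_i=p_i$. At most $4L\Lambda^3$ arms remain free, and*

$$\sum_i\big(\varphi_i(p_i)-\mathbb E\varphi_i(r_i)\big)\le\frac{n_L}N+O\!\left(\frac1{L\sqrt\Lambda}\right).$$

*Proof sketch.* Deleting $m/q$ affects at most $q+1$ arms. Each loses at most $1/(q^2m'm'')$, where $m',m''$ are the neighboring numerators. These costs are summable.

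**Algorithm 2: Queue.** The input is a nonempty set of concave arms with rational rates $0<r_i\le1/32$ and total rate $K$. Let $\tau$ be a common denominator of the rates.

1. Draw independent uniform $\theta_i\in[0,1)$ and $\xi\in[0,\tau)$. Arm $i$ has a *request* at position $(\nu+\theta_i)/r_i$ for each $\nu\in\mathbb Z$.
2. Rank all requests by position, giving rank 0 to the first nonnegative one. Assign the request of rank $R$ to the *tentative step* $\lfloor R/K+\xi\rfloor$. Each step receives $\lfloor K\rfloor$ or $\lceil K\rceil$ requests. If $K\le1$, this assignment is final.
3. Otherwise, call an interval $I$ of at least two steps *crowded* if some arm has at least $|I|$ requests in it. A *block* is a maximal interval of steps covered by crowded intervals. In each block, list the steps by decreasing load, breaking ties by time. List the block's requests arm by arm, and deal them cyclically to these steps.

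**Lemma 4.8.** *Queue produces a schedule with rates $r_i$ that pulls $\lfloor K\rfloor$ or $\lceil K\rceil$ distinct arms per step. Its total loss is*

$$O\Big(1+K^{-1/2}\sum_ir_i^{3/2}\Big).$$

*Proof sketch.* The loss is controlled by the variance of the time between a pull and the $j$th next pull of the same arm. Independent phases keep this variance small, and long blocks are exponentially unlikely.

**Algorithm 3: Sample$(p)$.**

1. Sort the concave arms by increasing rate. Take the longest initial segment whose largest rate $\hat p$ and total rate $S$ satisfy $\hat p\le1/32$ and $\hat pS\le1$. Call these arms *slow*, with $S=0$ if there are none. Put $h=\max\{32,\lceil S\rceil+1\}$.
2. Assign each other concave arm to a cell $L<h$ containing its rate. Run RoundCell with $\Lambda=1$ for $L<32$, and with $\Lambda=(h/L)^{1/8}$ for $32\le L<h$.
3. Run Queue on the slow arms together with the free arms of cells $L\ge32$. Let $K$ be their total rate, which is zero if there are no such arms.
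4. Round the convex arms and the free arms of cells $L<32$ pairwise in $[0,1]$. Always pull those that reach 1, and never pull those that reach 0. If a fractional arm remains, pull it exactly when Queue makes $\lfloor K\rfloor$ pulls.

**FareyFair** computes $p$ by Lemma 4.5. It then runs independent copies of Sample$(p)$ on consecutive epochs of lengths $1,2,3,\dots$.

## 5 Analytical Evaluation

We report no simulations. The following examples are exact. Arms are written as $(\alpha,\beta,x,w)$, and all satisfy the constraints of Section 2 when $0<\delta\le 1/4$.

### 5.1 The Price of Independent Draws

Take $N=2k$ copies of $(\frac34,\frac14,\frac1{10},\frac45)$. By concavity, ProbFair's optimum is $p_i=1/2$, which gives mean $y$ equal to $3/4$. Under alternating pulls, $y$ alternates between $12/13$ and $9/13$. Hence $\mathrm{OPT}-V_{\rm PF}\ge3N/65$.

Next take $N=2k$ copies of $(\delta,\frac12,\delta,\frac12)$, and fix $u<1$. Then $V_{\rm PF}\le Nf(u)\to0$ as $\delta\to0$. Always pulling one uniformly random half of the arms shows that $\mathrm{OPT}\ge N/4$.

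### 5.2 A Constant Rounding Loss Is Necessary

Take $k=1$, $\ell=\sqrt\delta$, $u=1$, and the two arms $(\frac12,\delta,\delta,1-2\delta)$ and $(\delta,\frac12,\delta,1-2\delta)$. By (1), every allowed action preserves $y^1+y^2\le1$, so $\mathrm{OPT}\le1$. On the other hand, $\mathrm{UB}\ge f_1(\sqrt\delta)+F_2(1-\sqrt\delta)\to2$ as $\delta\to0$. The constant in Theorem 4.6 therefore cannot be below 1.

### 5.3 A Correction to the Convex Subroutine

The subroutine SolveP2 of [1] assigns probability $u$ to the convex arms with the largest $f_i(u)-f_i(\ell)$. Contrary to the claim made there, this is not always optimal.

Take $k=1$, $\ell=1/10$, $u=2/3$, and the arms $(\frac25,\frac45,\frac1{20},\frac25)$ and $(\frac1{10},\frac45,\frac1{20},\frac9{10})$. The two differences are $17/95>306/1825$. The rule returns $(2/3,1/3)$, of value $6/17$, whereas $(1/3,2/3)$ has the larger value $9/25$. Equation (7) below gives the correct rule.

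## 6 Conclusion and Future Work

For two-state arms, every rational vector of fair pull probabilities can be realized under a hard budget, with total reward within a constant of what the arms could earn separately at those rates. Our constant is large and has not been optimized, so Theorem 4.1 is informative only for large cohorts. We make no claim against policies that observe states. Natural next steps are to find the best constant and to treat larger state spaces.

## A Proofs

### A.1 A Single Arm (Lemma 4.4)

(a) The series converges because $\sum_n\psi_n(n)=\alpha\beta\sum_{j,j'\ge0}\rho^j\sigma^{j'}=1$. For $0\le m\le n$,

$$\psi_{n+1}(m)=\sigma\psi_n(m),\qquad\psi_{n+1}(m+1)=\alpha\beta\sigma^n+\rho\psi_n(m).$$

Since $A_{n+1}(t+1)=a_t+A_n(t)$, summing over $n\ge0$ gives (1). Any two solutions of (1) approach each other by a factor at most $\max(\rho,\sigma)$ per step. So the bounded solution is unique, and initial states do not affect long-run values.

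(b) The successive slopes of $\psi_n$ have ratio $\rho/\sigma$. For a concave arm, $\psi_n$ is thus increasing and concave, and so is the uniformly convergent sum $\varphi$. Jensen's inequality gives $\mathbb E\psi_n(A_n)\le\psi_n(np)$. In a round robin, $A_n\in\{\lfloor np\rfloor,\lceil np\rceil\}$, so equality holds. For a convex arm, $\psi_n(z)\le z\psi_n(n)/n$, which gives $\mathbb Ey_0\le p$.

(c) Given a feasible policy, set $a_t=0$ for $t\le0$ and let $\bar p_i=\frac1T\sum_{t=1}^T\mathbb Ea^i_t$. For $t$ uniform in $[T]$, arm $i$ has $\mathbb EA_n(t)\le n\bar p_i$. The argument of (b) bounds its average reward by $F_i(\bar p_i)+o(1)$. Finally, $\bar p\in[\ell,u]^N$ and $\sum_i\bar p_i\le k\le Nu$, so some vector in $\mathcal P$ dominates $\bar p$. ∎

### A.2 Computing the Rates (Lemma 4.5)

We first evaluate $\varphi(m/q)$ for a concave arm. It is attained by the periodic word $a_t=\lfloor(t+1)m/q\rfloor-\lfloor tm/q\rfloor$, whose window counts are $\lfloor nm/q\rfloor$ or $\lceil nm/q\rceil$. Up to rotation, one period is built with $O(\log q)$ concatenations, using the continued-fraction recursion for standard words [16] and repeated squaring.

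A word acts affinely on the pair consisting of $y$ and its running sum, with coefficients in $[0,q]$. The periodic value of $y$ is the fixed point of a map of slope at most $1-\beta$. Polynomially many bits of precision therefore suffice to evaluate $F(m/q)$ to within $1/N$ in polynomial time.

Each $F_i$ is increasing, with Lipschitz constant at most $\max(1,\alpha_i/\beta_i)$. Bisection finds $O(N)$ rational points, including 0 and 1, such that $F_i$ rises by $O(1/N)$ between neighbors. Solve the linear program that gives each arm a distribution on its points, with means $p\in\mathcal P$, and maximizes the total expected evaluated reward. Its value is at least $\mathrm{UB}-O(1)$. By concavity, so is $\sum_iF_i(p_i)$. ∎

### A.3 Two Uniform Estimates

Fix a concave arm, so that $\rho<\sigma$. For $1\le j<n$, the slope of $\psi_n$ drops at $j$ by

$$\kappa_{n,j}=\alpha\beta(\alpha-\beta)\rho^{j-1}\sigma^{n-1-j}.$$

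Consequently,

$$\psi_n(z)=\alpha\beta\sigma^{n-1}z-\sum_{j=1}^{n-1}\kappa_{n,j}(z-j)^+. \tag{2}$$

Using $\rho<\sigma$, then $\rho\le e^{-\alpha}$ and $\sigma\le e^{-\beta}$, we get the first estimate:

$$\kappa_{n,j}\le\big(\alpha^2\rho^{(j-1)/2}\big)\big(\beta\sigma^{(n-2)/2}\big)=O\!\left(\frac1{j^2n}\right). \tag{3}$$

**Lemma A.1.** *Let $0<m'/q'<m''/q''\le1$ with $m''q'-m'q''=1$. Put $m=m'+m''$ and $q=q'+q''$. At $m/q$, the function $\varphi$ exceeds its chord over $[m'/q',m''/q'']$ by at most $1/(q^2m'm'')$.*

*Proof.* The excess is $\Delta/q$, where $\Delta=q\varphi(m/q)-q'\varphi(m'/q')-q''\varphi(m''/q'')$. By (2),

$$\Delta=\sum_{1\le j<n}\kappa_{n,j}\big[(nm'-jq')^++(nm''-jq'')^+-(nm-jq)^+\big].$$

Write $(j,n)=s(m',q')+t(m'',q'')$ with unique integers $s,t$. The bracket becomes $(-t)^++s^+-(s-t)^+$. Since $s$ and $t$ cannot both be negative, this equals $\min(s,t)$ if $s,t\ge1$ and vanishes otherwise. Every pair $s,t\ge1$ occurs in the sum.

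Put $X=\rho^{m'}\sigma^{q'-m'}$ and $Y=\rho^{m''}\sigma^{q''-m''}$. Then

$$\Delta=\frac{\alpha\beta(\alpha-\beta)}{\rho\sigma}\sum_{s,t\ge1}\min(s,t)X^sY^t=\frac{\alpha\beta(\alpha-\beta)\rho^{m-1}\sigma^{q-m-1}}{(1-X)(1-Y)(1-XY)}.$$

The AM–GM inequality gives $1-z^b\ge b(1-z)z^{(b-1)/2}$ for $0<z<1$ and integers $b\ge1$. Apply this using $X\le\rho^{m'}$, $Y\le\rho^{m''}$ and $XY\le\sigma^q$. Since $\rho<\sigma$ and $q>m$,

$$\Delta\le\frac{\rho^{m/2}\sigma^{(q-1)/2-m}}{qm'm''}\le\frac{\sigma^{(q-m-1)/2}}{qm'm''}\le\frac1{qm'm''}.\qquad∎$$

### A.4 Rounding a Cell (Lemma 4.7)

The reciprocals of the cell's fractions with numerator at most $m$ form the Farey sequence of order $m$ on $[L,L+1]$. Hence, for $m\ge2$, the neighbors of $m/q$ in this set satisfy $m=m'+m''$, $q=q'+q''$ and $m''q'-m'q''=1$ [17]. They have smaller numerators, so they are still its neighbors when it is deleted.

Each pair $(m',m'')$ arises at most once in a cell. Indeed, $m''q'\equiv1\pmod{m'}$ and $Lm'<q'\le(L+1)m'$ determine $q'$.

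Let $\varphi_i^\Gamma$ be the linear interpolant of $\varphi_i$ on $\Gamma$, and define

$$\Phi=\sum_{i\text{ placed}}\varphi_i(r_i)+\sum_{i\text{ free}}\varphi_i^\Gamma(r_i).$$

Inserting all fractions of numerator $m$ into the grid of smaller numerators raises the interpolant on disjoint gaps. By Lemma A.1, the rise is at most $1/m^2$. These interpolants converge to $\varphi_i$, so initially $\varphi_i-\varphi_i^\Gamma\le\sum_{m>N}m^{-2}\le1/N$. Thus $\Phi$ starts at no less than $\sum_i\varphi_i(p_i)-n_L/N$.

Forming a round robin leaves $\Phi$ unchanged. Pairwise rounding preserves $\mathbb E\Phi$, because every $\varphi_i^\Gamma$ is affine on each gap.

When $m/q$ is deleted, at most $q-1$ free arms have that rate, and each adjacent open gap contains at most one free arm. Since $q\ge Lm$, the deletion lowers $\Phi$ by at most

$$\frac{q+1}{q^2m'm''}\le\frac2{Lmm'm''}.$$

The total decrease from deletions is therefore at most

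$$\sum_{m>\Lambda}\frac2{Lm}\sum_{m'=1}^{m-1}\frac1{m'(m-m')}\le\sum_{m>\Lambda}\frac{4(1+\ln m)}{Lm^2}=O\!\left(\frac1{L\sqrt\Lambda}\right).$$

At the end, $\Phi\le\sum_i\varphi_i(r_i)$ by concavity. This proves the inequality in the lemma.

At most $\Lambda^2+1$ fractions survive, each with $q\le\Lambda(L+1)$. There are at most $q-1$ free arms at each fraction and one in each gap. So at most $(\Lambda^2+1)\Lambda(L+1)\le4L\Lambda^3$ arms remain free. The other claims follow from the properties of pairwise rounding. ∎

### A.5 The Queue (Lemma 4.8)

Almost surely, all positions are distinct. A fixed interval of length $\lambda$ contains $\lfloor r_i\lambda\rfloor$ or $\lceil r_i\lambda\rceil$ requests of arm $i$, with mean $r_i\lambda$, independently across arms.

**Blocks are short.** Suppose $K>1$. In a crowded interval $I$, the request positions span a length of at least $32(|I|-1)\ge16|I|$.

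Let $W$ be a finite interval that is a union of crowded intervals. In a minimal subcover, alternate intervals are disjoint, so some disjoint subfamily covers at least half of $W$. Tentative steps are monotone in position. Therefore

$$W\text{ has at most }2K|W|\text{ requests, and their positions span a length of at least }8|W|. \tag{4}$$

Every request within that span belongs to $W$. This gives $8K|W|-N\le2K|W|$, so $|W|\le N$. In particular, all blocks are finite and satisfy (4).

Fix a request of arm $i$, at position $d$. Let $M$ be the length of its block, with $M=0$ if it has none or if $K\le1$. If $M=b\ge1$, then (4) shows that $[d-4b,d]$ or $[d,d+4b]$ contains at most $2Kb$ requests. Given $\theta_i$, each of these two counts is a sum of independent Bernoulli variables, some constant, with mean at least $4Kb$. The Chernoff bound gives $\Pr[M=b]\le2e^{-Kb/2}$. Hence, for every $K>0$,

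$$\mathbb EM^2=O(1/K). \tag{5}$$

**Validity.** For $K\le1$, each step has at most one request. Let $K>1$. A step outside all blocks contains no arm twice, since otherwise it would form a crowded interval with its successor. In a block $W$, no arm has more than $|W|$ requests, since otherwise $W$ together with the next step would be crowded. Cyclic dealing therefore sends each arm's requests to distinct steps. It also preserves each step's load, because loads differ by at most one and the larger ones are listed first.

The tentative assignment has period $\tau$, and the rearrangement commutes with time shifts. So the output has period $\tau$, with $r_i\tau$ pulls of arm $i$ per period. Replacing $\xi$ by $\xi+1$ modulo $\tau$ shifts the output by one step. Its law is therefore shift-invariant, with rates $r_i$.

**Loss in terms of gaps.** Fix an arm of rate $r$. Within each block, match its requests to its pulls in order, and let $t_\nu$ be the step matched to request $\nu$. For $j\ge1$ and an independent uniform $\nu\in[r\tau]$, put

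$$D_j=t_{\nu+j}-t_\nu,\qquad\mu_j=j/r.$$

Periodicity gives $\mathbb ED_j=\mu_j$.

The quantity $(A_n(t)-j)^+$ counts the pairs $t_\nu,t_{\nu+j}$ in a window of length $n$. A pair at distance $D$ lies in $(n-D)^+$ such windows. Averaging over a period gives

$$\mathbb E(A_n-j)^+=r\,\mathbb E(n-D_j)^+ .$$

Also $(nr-j)^+=r(n-\mu_j)^+$. By (2), the arm's loss is

$$r\sum_{1\le j<n}\kappa_{n,j}\big[\mathbb E(n-D_j)^+-(n-\mu_j)^+\big]=r\sum_{j\ge1}\mathbb EH_j(D_j),$$

where we used $\mathbb ED_j=\mu_j$ and defined

$$H_j(z)=\sum_{j<n\le\mu_j}\kappa_{n,j}(n-z)^++\sum_{n>\mu_j}\kappa_{n,j}(z-n)^+.$$

Fix $j$ and write $\mu=\mu_j$. For $z\ge0$, only integers $n$ between $z$ and $\mu$ contribute to $H_j(z)$. There are at most $1+|z-\mu|$ of them, and each satisfies $|z-n|/n\le|z-\mu|/\mu$. By (3),

$$0\le H_j(z)=O\!\left(\frac{|z-\mu|+|z-\mu|^2}{j^2\mu}\right). \tag{6}$$

**Bounding the gaps.** Let $KY$ be the difference between the ranks of requests $\nu+j$ and $\nu$. It counts the requests in a half-open interval of length $\mu$, to which our arm contributes exactly $j=r\mu$. Given $\nu$ and this arm's phase, the count has mean $K\mu$ and variance at most $K\mu$. Thus $\mathbb E(Y-\mu)^2\le\mu/K$.

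Let $\tilde D$ be the difference between the two tentative steps. Given $\nu$ and all phases, $\tilde D\in\{\lfloor Y\rfloor,\lceil Y\rceil\}$ has mean $Y$, because $\xi$ is uniform modulo 1. Since $H_j$ is affine between consecutive integers, $\mathbb EH_j(\tilde D)=\mathbb EH_j(Y)$.

Let $M,M'$ be the block lengths of the two requests, and put $Z=|Y-\mu|+2(M+M')$. If $D_j\ne\tilde D$, then $M+M'\ge1$, so

$$|D_j-\mu|\le|Y-\mu|+1+M+M'\le Z.$$

By (5) and $\mu\ge1$, we have $\mathbb EZ^2=O(\mu/K)$. Now (6), the Cauchy–Schwarz inequality and $\mu\ge1/r$ give

$$\mathbb EH_j(D_j)\le\mathbb EH_j(Y)+\mathbb E\big[H_j(D_j)\mathbf 1_{D_j\ne\tilde D}\big]=O\!\left(\frac{\mathbb EZ+\mathbb EZ^2}{j^2\mu}\right)=O\!\left(\frac{\sqrt{r/K}+1/K}{j^2}\right).$$

The arm's loss is thus $O(r^{3/2}/\sqrt K+r/K)$. Summing over arms proves the lemma. ∎

### A.6 The Rounding Theorem (Theorem 4.6)

By maximality of the slow set, every other concave arm has rate above $1/32$ or above $1/(S+1)$. Its rate therefore exceeds $1/h$, and step 2 is well defined.

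**Budget and rates.** All rounding preserves the total rate $k$, and each round robin has integer total rate. So a fractional arm remains in step 4 exactly when $K\notin\mathbb Z$, and then its rate is $\lceil K\rceil-K$. This is the probability that Queue makes $\lfloor K\rfloor$ pulls. Every step therefore has exactly $k$ pulls. Given the rounding, each arm is pulled at its final rate, whose expectation is $p_i$.

**Loss.** Let $r_i$ be the rates after step 2, with $r_i=p_i$ for slow and convex arms. The total loss is

$$\sum_i\big(\varphi_i(p_i)-\mathbb E\varphi_i(r_i)\big)+\mathbb E\sum_i\big(\varphi_i(r_i)-y^i_0\big).$$

By Lemma 4.7, the first sum is at most

$$1+O\Big(\sum_{L<32}\frac1L+\sum_{32\le L<h}\frac1L\Big(\frac Lh\Big)^{1/16}\Big)=O(1).$$

For the second sum, condition on the outcome of step 2.

- Arms in round robins contribute zero, by Lemma 4.4(b).
- Cells $L<32$ leave $O(1)$ free arms, and each contributes at most 1.
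- Convex arms have linear $\varphi$, so rounding costs nothing in expectation. Those rounded to 0 or 1 attain $\varphi$ exactly. The possible fractional arm contributes at most 1.

By Lemma 4.8, it remains to show that the arms in the queue satisfy $\sum_ir_i^{3/2}=O(\sqrt K)$. The slow arms contribute at most $S\sqrt{\hat p}\le\sqrt S\le\sqrt K$. Other arms are present only if $h>32$, and then $h\le S+2\le2K$. By Lemma 4.7, they contribute at most

$$\sum_{32\le L<h}4L\Big(\frac hL\Big)^{3/8}L^{-3/2}\le4h^{3/8}\sum_{L<h}L^{-7/8}\le32\sqrt h=O(\sqrt K).\qquad∎$$

### A.7 The Main Theorem (Theorem 4.1)

The budget and the per-step probabilities hold in every epoch, by Theorem 4.6. The first $e$ epochs are independent and have total length $e(e+1)/2$. By Hoeffding's inequality, an arm's frequency over them differs from $p_i$ by more than $\epsilon$ with probability at most $2\exp(-\epsilon^2e)$. The Borel–Cantelli lemma gives almost sure convergence at epoch ends. The current epoch is a vanishing fraction of elapsed time, so convergence holds at all times.

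Each restart changes an arm's expected cumulative reward by at most $1/\min(\alpha,\beta)$, since (1) is a contraction. There are $O(\sqrt T)$ restarts by step $T$, so they do not affect the value. Losses are nonnegative and $w_i\le1$. Hence

$$V(\text{FareyFair})\ge\sum_iF_i(p_i)-O(1)\ge\mathrm{UB}-O(1)\ge\mathrm{OPT}-O(1).$$

For the running time, there are $O(N)$ cells, each with $O(N^2)$ fractions of denominator $O(N^2)$. Every rate is an integer combination of these fractions, the $p_i$ and 1. So the rates and $\tau$ have polynomially many bits.

In Queue, the request of rank $R$ lies within $O(N/K)$ of position $R/K$, and blocks have length at most $N$. Each step therefore depends on polynomially many requests, which can be listed directly. The random reals enter only through comparisons of rational affine expressions. Drawing their bits on demand takes expected polynomial time. ∎

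### A.8 Independent Draws (Theorem 4.2 and Corollary 4.3)

Assume $\ell<u$, since otherwise $\mathcal P$ is a single point. Substitute $p_i=\ell+(u-\ell)z_i$ and put $g_i(z_i)=f_i(p_i)-f_i(\ell)$. We must maximize $\sum_ig_i(z_i)$ over $z\in[0,1]^N$ with sum $B=(k-N\ell)/(u-\ell)$. Each $g_i$ is linear-fractional.

Let $G(b)$ and $Q(b)$ be the best values of the concave and the convex arms, respectively, when they receive total $b$. We maximize $G(B-b)+Q(b)$ over the interval of feasible $b$.

**Concave arms.** Here $g_i'(z)=(c_i+e_iz)^{-2}$ with $c_i,e_i>0$. At Lagrange multiplier $\lambda^{-2}$, the optimal $z_i$ is $(\lambda-c_i)/e_i$ clipped to $[0,1]$. The total allocation is continuous, nondecreasing and piecewise affine in $\lambda$, with at most $2N$ breakpoints. On each piece where it increases, $G'=\lambda^{-2}$, so $G$ is linear-fractional there. One sort and one sweep compute all $O(N)$ pieces of the concave function $G$. If there are no convex arms, we are done.

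**Convex arms.** Sort these arms so that the values $d_i=g_i(1)$ are nonincreasing. A convex function on a polytope is maximized at a vertex, and here a vertex has at most one fractional coordinate $j$. Given $j$, the full allocations go to the other arms with the largest $d_i$. So for an integer $m\ge0$ below the number of convex arms, and $\theta\in[0,1]$,

$$Q(m+\theta)=d_1+\dots+d_m+\max_j\big\{g_j(\theta)-(d_j-d_{m+1})^+\big\}. \tag{7}$$

**Locating the optimum.** Let $\bar Q$ be the linear interpolant of $Q$ at the integers. It is concave, and $Q\le\bar Q$ because $g_i(z)\le d_iz$. A sum of two linear-fractional functions is maximized on an interval in $O(1)$ operations, since its critical points solve a quadratic equation. A sweep therefore finds a maximizer $b^*$ of the concave function $G(B-b)+\bar Q(b)$.

Choose $m$ as in (7) with $b^*\in[m,m+1]$. If $b<m$ is feasible, then so is $m$, and concavity gives

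$$G(B-b)+Q(b)\le G(B-b)+\bar Q(b)\le G(B-m)+Q(m).$$

The same argument applies to $b>m+1$. Some optimum therefore lies in $[m,m+1]$.

**Finishing.** Any two of the functions maximized in (7) either coincide or meet at most twice. The upper envelope of $n$ such functions has at most $2n-1$ pieces, and divide and conquer computes it in $O(n\log n)$ operations [18]. Overlay these pieces with those of $G(B-m-\theta)$, and maximize on each of the $O(N)$ resulting intervals. The best point determines $j$, $\theta$ and $\lambda$, and hence an optimal vector. This proves Theorem 4.2.

For Corollary 4.3, Sections A.2 and A.7 compute a number $v$ with $\mathrm{OPT}-C\le v\le V(\text{FareyFair})$, after enlarging $C$ if necessary. Run FareyFair if $v>V_{\rm PF}$. Otherwise, draw each step independently by pairwise rounding of the exact optimizer. The resulting value is at least $\max\{V_{\rm PF},v\}$. ∎
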